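\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\gbar}{\bar{\mathbf{g}}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Divergence-Driven Acceleration for\\ Tuning-Free Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), the updates of heterogeneous workers nearly cancel when they are averaged. Momentum restores progress, but its guarantees normally rest on known problem constants or on restarts. This paper shows that divergence-based aggregation, which drags the updates along a reference direction in proportion to their size, can replace both. We develop two rules for convex losses with a common minimizer. The first, A-DRAG, is a time-invariant recursion that stores one vector besides the model and has nothing to tune. It attains the optimal $\mathcal O(1/T^2)$ rate, the optimal square-root dependence on the condition number, and the optimal rate for every degree of H\"older smoothness and growth. With a single worker, it is an accelerated counterpart of Polyak's stepsize that needs no restart, line search or schedule. The second rule, SA-DRAG, sees only the updates of $S$ sampled workers. When the samples are representative, it needs $\mathcal O((\sqrt\kappa+\kappa/S)\log(\kappa/\epsilon))$ rounds without knowing the condition number $\kappa$, whereas plain averaging can need order $\kappa$. Under both rules, the distance to every solution is non-increasing in every round.
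\end{abstract}

\section{Introduction}

In federated learning (FL), workers train a shared model on their own data and a parameter server (PS) combines their updates~\cite{mcmahan}. The number of communication rounds is often the main cost. Two obstacles keep it high.

The first is the divergence of the local updates. Suppose that each worker fits its data exactly in every round, and that the model is at distance $D$ from the nearest common solution. On a problem with condition number $\kappa$, the updates can have length $D/\sqrt\kappa$ while their average has length only $D/\kappa$. Averaging then takes order $\kappa$ rounds. A PS that moved at the speed of an \emph{individual} worker, in a good direction, would take order $\sqrt\kappa$.

The second obstacle is tuning. Nesterov's method~\cite{nesterov83} achieves $\sqrt\kappa$, but its momentum must be set from $\kappa$. This quantity depends on how the datasets of different workers relate to each other, so no participant knows it.

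The DiveRgence-based Adaptive aGgregation (DRAG) rule of Xiao \emph{et al.}~\cite{drag} suggests a way around both obstacles. It drags every update along a reference direction by an amount proportional to the length of that update. In the experiments of~\cite{drag}, DRAG is markedly faster than averaging, and its advantage grows with heterogeneity. The analysis there treats the drag as an error term, and so cannot show a gain. We ask whether dragging can provably accelerate training, and whether it can do so without tuning.

\subsection{Related Work}

Control variates remove client drift~\cite{scaffold} and give accelerated communication when tuned to the condition number~\cite{proxskip}. Server momentum~\cite{hsu,fedacg} also has a coefficient to choose. Alignment with the previous global update is used in~\cite{drag,craft}. The closest adaptive rules are FedExP~\cite{fedexp} and FedExProx~\cite{fedexprox,anyszka}, which lengthen the average update as extrapolated projection methods do~\cite{pierra,necoara}. Their guarantees are of order $1/T$ after $T$ rounds, or linear in the condition number under a growth condition.

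The same question arises for a single convex function with known optimal value. Polyak's stepsize~\cite{polyak} adapts to smoothness and strong convexity, at unaccelerated rates~\cite{hazan}. Barr\'e \emph{et al.}~\cite{barre} use the optimal value to set the momentum. Their method needs the smoothness constant $L$, and its global guarantee for $\mu$-strongly convex functions scales as $(L/\mu)^{3/4}$. The exponent $1/2$ is reached on quadratics in~\cite{goujaud}. Maier \emph{et al.}~\cite{maier} seek optimal rates from a time-invariant feedback law, and obtain in continuous time a rate arbitrarily close to $1/T^2$.

Optimal rates are known for methods organized in stages. These restart an accelerated or bundle-level method that follows a schedule within each stage~\cite{nn85,lan,roulet,renegar,deng}. Given the optimal value, several of them need no other problem constant. For sampled gradients with a common minimizer, Woodworth and Srebro~\cite{woodworth} obtain the optimal complexity, of order $\sqrt\kappa+\kappa/S$ for batch size $S$, with a restarted method that knows the growth constant. The guarantees for stochastic Polyak steps with momentum in~\cite{oikonomou} are not accelerated.

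We use three earlier ideas. A particle that is steered by the gradient of the log-loss, and slows down as the loss vanishes, is the basis of energy-conserving descent~\cite{deluca22,deluca23}. Combining past subgradients into a direction that still points toward the solutions goes back to~\cite{cfm}. Treating H\"older smoothness as smoothness with an additive error is due to~\cite{dgn,nesterov15}.

\subsection{Contribution}

We propose Accelerated DRAG (A-DRAG) and Sampled A-DRAG (SA-DRAG) for convex problems in which the workers share a minimizer, as over-parameterized linear and kernel models do.

\begin{itemize}
\item We prove that A-DRAG attains the optimal first-order rate on smooth, H\"older-smooth and non-smooth problems, with or without a growth condition. It is given none of the constants or exponents. To our knowledge, it is the first method to do so without restarts or schedules. It takes the square root of the condition number in the extrapolation bounds, and closes the gaps left in~\cite{barre,maier}.

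\item We prove that SA-DRAG attains the complexity $\sqrt\kappa+\kappa/S$ under partial participation, provided that the samples are representative. It uses only the local updates and is not given $\kappa$.

\item We show that neither rule ever moves away from a solution. For SA-DRAG, this holds for every sequence of participants. Both proofs use a new Lyapunov function that couples the loss with the alignment between the reference direction and the solution set.
\end{itemize}

Section II gives the model. Sections III and IV present the two rules, and Section V states their guarantees. Section VI discusses optimality, and Section VII concludes. The proofs of the theorems are in the appendices.

\textit{Notation}: $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and inner product. A function is $L$-smooth if its gradient is $L$-Lipschitz. $C$ denotes an absolute constant.

\section{System Model}

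\subsection{Federated Learning Framework}

A PS and $M$ workers minimize $f=\frac1M\sum_{m}F_m$ over $\mathbb R^d$. Each loss $F_m$ is convex with minimum value zero. In round $t$, the PS sends the model $\bth^t$ to a set $\mathcal S^t$ of $S$ workers. Worker $m$ runs its local routine and returns the update $\bg_m^t=\bg_m(\bth^t)$, which is its new local model minus $\bth^t$. We write
\begin{equation}
\gbar^t=\frac1S\sum_{m\in\mathcal S^t}\bg_m^t,\qquad
\sigma_t^2=\frac1S\sum_{m\in\mathcal S^t}\|\bg_m^t\|^2 .
\label{eq:moments}
\end{equation}

\subsection{Local Potentials}

We consider local routines for which $-\bg_m$ is a subgradient of a convex \emph{potential} $P_m\ge0$. There are four standard examples. In each, $P_m$ vanishes exactly on the minimizers of $F_m$.

\begin{itemize}
\item \emph{Complete local training.} The worker projects $\bth$ onto the minimizers of $F_m$. Then $P_m=\frac12\|\bg_m\|^2$.

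\item \emph{Proximal training}~\cite{fedprox}. The worker minimizes $\gamma F_m(\cdot)+\frac12\|\cdot-\bth\|^2$, where $\gamma>0$. Then $P_m(\bth)$ is the minimum value.

\item \emph{$U$ gradient steps on least squares}~\cite{ck}. Let $F_m$ have Hessian $\mathbf H_m$ and a minimizer $\bth^*$, and let the stepsize satisfy $\eta\mathbf H_m\preceq\mathbf I$. Then
\[
P_m(\bth)=\tfrac12(\bth-\bth^*)^{\!\top}\big(\mathbf I-(\mathbf I-\eta\mathbf H_m)^U\big)(\bth-\bth^*).
\]
For even $U$, the worker obtains this value by summing $2\eta F_m-\frac{\eta^2}{2}\|\nabla F_m\|^2$ over its first $U/2$ local iterates, starting with $\bth$.

\item \emph{One subgradient step} of size $\eta$. Then $P_m=\eta F_m$.
\end{itemize}

The first three potentials are $1$-smooth, and so is the fourth when $F_m$ is $(1/\eta)$-smooth. We put $P=\frac1M\sum_mP_m$ and $P_{(t)}=P(\bth^t)$. The fourth example with $M=1$ is ordinary convex minimization with known optimal value.

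\section{Accelerated Divergence-Based Aggregation}

\subsection{The Effect of Dragging}

Let $\bu$ be the unit reference direction, and let $x_m$ be the cosine between $\bg_m$ and $\bu$. For a parameter $c_0\in(0,1]$, DRAG replaces $\bg_m$ by
\[
\mathbf v_m=\bg_m+c_0(1-x_m)\big(\|\bg_m\|\bu-\bg_m\big)
\]
and adds the average of the $\mathbf v_m$ to the model. Since $(1-x_m)^2\ge1-2x_m$,
\begin{equation}
\ip{\mathbf v_m}{\bu}\ge c_0\|\bg_m\|+(1-2c_0)\ip{\bg_m}{\bu}.
\label{eq:propulsion}
\end{equation}
The first term does not cancel across workers. Even where the average update is zero, DRAG moves by at least $c_0$ times the mean length of the updates.

This is the speed that acceleration requires. It also means that, with full participation and continuous updates, DRAG can converge to a fixed point of averaging only if every local update vanishes there. We therefore work with a common minimizer. The remaining task is to keep a model that moves so fast pointed at the solution.

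\subsection{Global Reference Direction}

A-DRAG uses all workers; see \textbf{Algorithm~\ref{alg:a}}. From now on,
\[
c=1/8 .
\]
The PS forms $\bb^t=\gbar^t/(2P_{(t)})$. Under complete local training this is $\gbar^t/\sigma_t^2$, so the updates suffice. Otherwise, each worker also sends the scalar $P_m(\bth^t)$. Starting from $\br^{-1}=\bb^0/(2\|\bb^0\|^2)$, the PS sets
\begin{subequations}\label{eq:ref}
\begin{align}
s_t&=\min\Big\{\|\br^{t-1}\|,\ \frac1{2\|\bb^t\|}\Big\},\\
\bw^t&=\frac{\br^{t-1}}{\|\br^{t-1}\|}+s_t\bb^t,\qquad
\br^t=\frac{s_t\,\bw^t}{\|\bw^t\|^{1+c}} .
\end{align}
\end{subequations}
The cap on $s_t$ limits how far the reference turns in one round. The exponent $1+c$ shortens the reference when the new update agrees with it. As a result, $\|\br^t\|$ follows $\sqrt{P_{(t)}}$ downward.

\subsection{Local Update Modification}

Each update is rescaled and dragged along the \emph{new} reference, giving $c\big(\br^t+\|\br^t\|^2\bg_m^t/(2P_{(t)})\big)$. Averaging these vectors yields
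\begin{equation}
\bth^{t+1}=\bth^t+c\big(\br^t+\|\br^t\|^2\bb^t\big).
\label{eq:step}
\end{equation}
The state of the PS is the pair $(\bth^t,\br^{t-1})$, and the same map is applied to it in every round.

\begin{algorithm}[t]
\caption{A-DRAG}\label{alg:a}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bth^0$;
\FOR{$t=0,1,\dots$}
\STATE Each worker receives $\bth^t$ and returns $\bg_m^t$, $P_m(\bth^t)$;
\STATE The PS forms $\bb^t$ and computes $\br^t$ by \eqref{eq:ref};
\STATE The PS computes $\bth^{t+1}$ by \eqref{eq:step};
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Sampled Divergence-Based Aggregation}

Under partial participation, the PS cannot evaluate $P$. SA-DRAG reads its speed directly from the lengths of the sampled updates; see \textbf{Algorithm~\ref{alg:sa}}. Starting from $\bu^{-1}=\mathbf 0$ and $\zeta_{-1}=\infty$, it sets
\begin{subequations}\label{eq:sa}
\begin{align}
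\zeta_t&=\min\{\zeta_{t-1},\sigma_t\},\\
\bw^t&=\bu^{t-1}+\gbar^t/\zeta_t,\qquad \bu^t=\bw^t/\|\bw^t\|,\\
\bth^{t+1}&=\bth^t+c\big(\gbar^t+\zeta_t\bu^t\big).
\end{align}
\end{subequations}
No potential values are sent. Sampling noise tends to lengthen $\bw^t$, so the normalization discounts old directions faster when $S$ is small. This takes the place of a tuned momentum coefficient.

\begin{algorithm}[t]
\caption{SA-DRAG}\label{alg:sa}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bth^0$, $S$;
\FOR{$t=0,1,\dots$}
\STATE Each worker $m\in\mathcal S^t$ receives $\bth^t$ and returns $\bg_m^t$;
\STATE The PS forms $\gbar^t$ and $\sigma_t$ by \eqref{eq:moments};
\STATE The PS applies \eqref{eq:sa}, or keeps its state if $\sigma_t=0$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis of A-DRAG and SA-DRAG}

\noindent\textbf{Assumption 1. (Local potentials)} \textit{For each $m$, there is a convex $P_m:\mathbb R^d\to[0,\infty)$ such that $-\bg_m(\bth)$ is a subgradient of $P_m$ at every $\bth$.}

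\smallskip
\noindent\textbf{Assumption 2. (Common minimizer)} \textit{The set $\Theta^*=\{\bth:P(\bth)=0\}$ is non-empty.}

\smallskip
The minimizer need not be unique, and no bound on heterogeneity is imposed. Let $D(\bth)$ be the distance from $\bth$ to $\Theta^*$, and let $D_t=D(\bth^t)$. We take $D_0>0$. Growth conditions are needed only on $\mathcal N=\{\bth:D(\bth)\le D_0\}$.

\subsection{Convergence Analysis of A-DRAG}

\begin{theorem}\label{thm:a}
Under Assumptions 1 and 2, A-DRAG is well defined and has the following properties.

\noindent(i) For every $\bth^*\in\Theta^*$, $\|\bth^t-\bth^*\|$ is non-increasing in $t$.

\noindent(ii) If $P$ is $L$-smooth, then for every $T\ge0$,
\begin{equation}
P(\bth^T)\le 10^5L\Big(\sum_{t=0}^T\frac1{D_t}\Big)^{-2}\le\frac{10^5LD_0^2}{(T+1)^2}.
\label{eq:smooth}
\end{equation}
If also $P\ge\frac\mu2D^2$ on $\mathcal N$, then
\begin{equation}
P(\bth^T)\le20LD_0^2\exp\Big(-\frac{T}{220}\sqrt{\frac\mu L}\Big).
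\label{eq:linear}
\end{equation}

\noindent(iii) Let $\nu\in[0,1]$, and suppose that subgradients of $P$ at any $\bth,\bth'$ differ by at most $L_\nu\|\bth-\bth'\|^\nu$. Put $k=2/(1+3\nu)$, and let $T_\epsilon$ be the first $t$ with $P(\bth^t)\le\epsilon$. Then
\begin{equation}
T_\epsilon\le C\big(L_\nu D_0^{1+\nu}/\epsilon\big)^k .
\label{eq:holder}
\end{equation}
If also $P\ge\mu D^p$ on $\mathcal N$, with $\omega=(1+\nu)/p\in(0,1]$, then
\begin{equation}
T_\epsilon\le C\Big(\frac{L_\nu}{\mu^{\omega}}\Big)^k
\sum_{j\ge0:\ 2^j\epsilon<P(\bth^0)}(2^j\epsilon)^{-k(1-\omega)} .
\label{eq:growth}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

The sum in \eqref{eq:growth} is logarithmic in $1/\epsilon$ when $\omega=1$, and is $\mathcal O(\epsilon^{-k(1-\omega)})$ for fixed $\omega<1$. All the bounds concern the same sequence of iterates, so A-DRAG obtains whichever is best for the problem at hand.

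The constant $L$ belongs to the \emph{average} potential. It is much smaller than one when the workers constrain nearly orthogonal directions. Extrapolation exploits this to reduce the number of rounds per halving of the error from order $1/\mu$ to order $L/\mu$. By \eqref{eq:linear}, A-DRAG reduces it to order $\sqrt{L/\mu}$.

Assumption 2 can be relaxed. Suppose that $P$ attains a minimum $P^*>0$, and let $\Theta^*$ be its set of minimizers. The proof uses Assumption 2 only through \eqref{eq:aim}, which holds whenever $P_{(t)}\ge8P^*$. Thus (i) and (ii) hold until $P$ first falls below $8P^*$, and (iii) holds for all $\epsilon\ge8P^*$.

\subsection{Convergence Analysis of SA-DRAG}

\noindent\textbf{Assumption 3. (Regularity)} \textit{Each $P_m$ is $1$-smooth, and for some $\kappa\ge1$,}
\begin{equation}
\frac1M\sum_{m=1}^M\|\bg_m(\bth)\|^2\ge\frac{D(\bth)^2}{\kappa},\qquad\bth\in\mathcal N .
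\label{eq:reg}
\end{equation}

For complete local training, this is the usual linear regularity condition~\cite{necoara}. Call a set of workers \emph{representative} at $\bth$ if its averages of $\|\bg_m(\bth)\|^2$ and of $P_m(\bth)$ are each within a factor of two of the averages over all workers. Let $\pi$ bound, for every $\bth\in\mathcal N$, the probability that a uniformly random set of $S$ workers is not representative. For $M\ge2$, put
\[
\chi=\frac{M-S}{S(M-1)}\le\frac1S .
\]

\begin{theorem}\label{thm:sa}
Under Assumptions 1--3, SA-DRAG is well defined and has the following properties.

\noindent(i) For every sequence of sets $\mathcal S^t$ and every $\bth^*\in\Theta^*$, $\|\bth^t-\bth^*\|$ is non-increasing in $t$.

\noindent(ii) Let the sets be independent and uniformly random, and let $\epsilon,\xi\in(0,1)$. If
\begin{equation}
T\ge C\big(\sqrt\kappa+\chi\kappa\big)\log\frac{2\kappa}{\epsilon\xi},
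\label{eq:sarate}
\end{equation}
then $D_T^2\le\epsilon D_0^2$ with probability at least $1-\xi-(T+1)\pi$.
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

Under full participation, $\chi=\pi=0$. Under partial participation, suppose that no worker's $\|\bg_m\|^2$ or $P_m$ exceeds $B$ times the corresponding average. A bound on ratios of update norms is also assumed in~\cite[Assumption~3]{drag}. Chernoff's bounds remain valid for sampling without replacement~\cite{hoeffding}, and give $\pi\le4e^{-S/(8B)}$. It then suffices that $S$ be of order $B\log(T/\xi)$. From this size up to $S\approx\sqrt\kappa$, \eqref{eq:sarate} gives a speedup linear in $S$ with no change to the rule.

\section{Optimality of the Rates}

The orders in Theorem~\ref{thm:a} are the optimal ones for first-order methods in high dimension~\cite{ny83,nn85}. The factor $\sqrt\kappa+\kappa/S$ in Theorem~\ref{thm:sa} matches that of the tuned method in~\cite{woodworth}.

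A PS sees the individual updates as well as their average. The standard chain construction (cf.~\cite{arjevani}) shows that $\sqrt\kappa$ is still necessary.

\begin{proposition}
For every $d\ge2$, there are two workers with complete local training that satisfy Assumptions 1--3 with $\kappa=4d^2$ and have the following property. Any rule that starts at $\mathbf0$ and keeps its model in the span of the updates received so far needs at least $\sqrt\kappa/4$ rounds to halve $D^2$.
\end{proposition}

\begin{proof}
Worker 1 imposes $\theta_1=1$ and $\theta_i=\theta_{i+1}$ for even $i<d$. Worker 2 imposes $\theta_i=\theta_{i+1}$ for odd $i<d$. The only common solution is the all-ones vector. Put $e_0=0$ and $e_i=\theta_i-1$ for $i\ge1$. By the Cauchy--Schwarz inequality,
\[
\frac{\|\bg_1\|^2+\|\bg_2\|^2}{2}\ge\frac14\sum_{i=0}^{d-1}(e_{i+1}-e_i)^2\ge\frac{D(\bth)^2}{4d^2}.
\]
By induction, $\bth^t$ is supported on the first $t$ coordinates. Hence $D_t^2\ge d-t$, while $D_0^2=d$.
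\end{proof}

\section{Conclusion and Future Work}

The size of the local updates tells the PS how fast it can safely move, and a normalized reference direction steers it well enough to attain optimal rates. This gives a time-invariant accelerated method with nothing to tune, and a variant for sampled workers.

The theorems concern the two new rules; we do not claim that DRAG itself is accelerated. The constants are large and have not been optimized, and we report no experiments. The analysis does not cover non-convex losses, noisy local gradients or Byzantine workers. It also excludes several plain gradient steps on a general non-quadratic loss, whose update need not have a potential~\cite{cr}. Another open problem is to retain the adaptivity of A-DRAG to $L$ under sampling.

\section*{Appendix A\\ Proof of Theorem~\ref{thm:a}}

Write $\zeta_t=\|\br^t\|$, $\bu^t=\br^t/\zeta_t$, $q_t=\|\bw^t\|$ and $\Delta^t=\bth^{t+1}-\bth^t$. Define the \emph{margin}
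\begin{equation}
a_t=\inf_{\bth^*\in\Theta^*}\ip{\bu^t}{\bth^*-\bth^{t+1}}\le D_{t+1}.
\label{eq:margin}
\end{equation}

\subsection*{Step 1: The margin stays positive}

Suppose that $\bth^t\notin\Theta^*$. Convexity gives $\ip{\gbar^t}{\bth^*-\bth^t}\ge P_{(t)}-P(\bth^*)$. In particular,
\begin{equation}
\ip{\bb^t}{\bth^*-\bth^t}\ge\tfrac7{16},\qquad\bth^*\in\Theta^* .
\label{eq:aim}
\end{equation}
Thus $\bb^t\ne\mathbf0$, and $a_{-1}\ge\frac78\zeta_{-1}>0$.

Since $s_t\|\bb^t\|\le\frac12$, we have $q_t\in[\frac12,\frac32]$. Hence $\zeta_t=s_tq_t^{-c}\le1.1s_t$ and $q_t\zeta_t\le\frac32s_t$. From $\|\Delta^t\|\le c\zeta_t(1+\zeta_t\|\bb^t\|)$, we obtain
\begin{equation}
\|\Delta^t\|\le\frac{\zeta_t}5\le\frac{s_t}4,\qquad q_t\|\Delta^t\|\le\frac{9s_t}{32}.
\label{eq:len}
\end{equation}
The last bound is immediate if $q_t\le1$. If $q_t>1$, it holds because then $\zeta_t\le s_t$ and $\|\Delta^t\|\le\frac3{16}s_t$.

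For every $\bth^*\in\Theta^*$, by \eqref{eq:aim} and \eqref{eq:len},
\begin{align*}
q_t\ip{\bu^t}{\bth^*-\bth^{t+1}}
&=\ip{\bu^{t-1}+s_t\bb^t}{\bth^*-\bth^t}-\ip{\bw^t}{\Delta^t}\\
&\ge a_{t-1}+\tfrac5{32}s_t\ \ge\ a_{t-1}+\tfrac1{10}q_t\zeta_t .
\end{align*}
Therefore
\begin{equation}
a_{t-1}\le q_t\big(a_t-\zeta_t/10\big).
\label{eq:marginrec}
\end{equation}
By induction, $a_t>0$ and $\bth^{t+1}\notin\Theta^*$ for all $t$, so the method is well defined.

We also have $\ip{\bb^t}{\bth^*-\bth^{t+1}}\ge\frac7{16}-\frac18>0$. Since $\Delta^t$ is a positive combination of $\bu^t$ and $\bb^t$, the right-hand side of
\begin{equation}
\|\bth^t-\bth^*\|^2-\|\bth^{t+1}-\bth^*\|^2\ge2\ip{\Delta^t}{\bth^*-\bth^{t+1}}
\label{eq:fejer}
\end{equation}
is positive. This proves (i).

\subsection*{Step 2: The reference shrinks}

For $t\ge-1$, define the Lyapunov function
\[
E_t=\zeta_t\,(D_{t+1}/a_t)^c .
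\]
By \eqref{eq:margin}, $\zeta_t\le E_t\le\zeta_tD_{t+1}/a_t$. In particular, $E_{-1}\le\frac87D_0$. Using $\zeta_t\le\zeta_{t-1}q_t^{-c}$, $D_{t+1}\le D_t$ and \eqref{eq:marginrec}, we get
\begin{align}
\frac{E_t}{E_{t-1}}&\le\Big(\frac{a_{t-1}}{q_ta_t}\Big)^c\le\Big(1-\frac{\zeta_t}{10a_t}\Big)^c\notag\\
&\le1-\frac{\zeta_t}{80a_t}\le1-\frac{E_t}{80D_t}.
\label{eq:Erec}
\end{align}
Dividing by $E_t$ and summing over $t$ gives
\begin{equation}
\frac1{E_T}\ge\frac1{80}\sum_{t=0}^T\frac1{D_t}.
\label{eq:Esum}
\end{equation}
No smoothness has been used so far.

\subsection*{Step 3: A short reference implies a small potential}

Fix $T$. Suppose that $L>0$ and $\delta\ge0$ satisfy $\delta\sum_{t=0}^T1/P_{(t)}\le1$ and, for all $t\le T$ and all $\bth$,
\begin{equation}
P(\bth)\le P_{(t)}-\ip{\gbar^t}{\bth-\bth^t}+\frac L2\|\bth-\bth^t\|^2+\delta .
\label{eq:upper}
\end{equation}
We claim that
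\begin{equation}
P_{(T)}\le15LE_T^2\le10^5L\Big(\sum_{t=0}^T\frac1{D_t}\Big)^{-2}.
\label{eq:master}
\end{equation}
The second inequality follows from \eqref{eq:Esum}. For the first, put $\lambda_t=2P_{(t)}/\zeta_t^2$. It suffices to show that $\lambda_T\le30L$.

Take $\bth=\bth^t+\gbar^t/L$ in \eqref{eq:upper}. Since $P\ge0$ and $\delta\le P_{(t)}$,
\begin{equation}
\|\gbar^t\|^2\le4LP_{(t)} .
\label{eq:gradbound}
\end{equation}
For $t\ge1$, evaluate \eqref{eq:upper} for round $t-1$ at $\bth=\bth^{t-1}+(\gbar^{t-1}-\gbar^t)/L$. Comparing with $P(\bth)\ge P_{(t)}-\ip{\gbar^t}{\bth-\bth^t}$ gives
\begin{equation}
P_{(t-1)}+\delta-P_{(t)}\ge\ip{\gbar^t}{\Delta^{t-1}}+\frac{\|\gbar^{t-1}-\gbar^t\|^2}{2L}.
\label{eq:coco}
\end{equation}
Note also that $q_t^{2c}\le(3/2)^{1/4}<1.11$. We distinguish three cases.

\emph{Case 1: $s_t=1/(2\|\bb^t\|)$.} This includes $t=0$. Here $s_t=P_{(t)}/\|\gbar^t\|$, so \eqref{eq:gradbound} gives
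\[
\lambda_t=2q_t^{2c}\|\gbar^t\|^2/P_{(t)}\le9L .
\]

In the other two cases, $t\ge1$ and $s_t=\zeta_{t-1}$. Write $\zeta=\zeta_{t-1}$ and $\bu=\bu^{t-1}$, so that $\lambda_t=2P_{(t)}q_t^{2c}/\zeta^2$.

\emph{Case 2: $\lambda_{t-1}<4L$.} Then $P_{(t-1)}<2L\zeta^2$. By \eqref{eq:upper}, \eqref{eq:gradbound} and \eqref{eq:len},
\[
P_{(t)}\le2P_{(t-1)}+\frac{2\zeta}{5}\sqrt{LP_{(t-1)}}+\frac{L\zeta^2}{50}\le4.6L\zeta^2 .
\]
Hence $\lambda_t\le11L$.

\emph{Case 3: $\lambda_{t-1}\ge4L$.} Then $\zeta^2\le P_{(t-1)}/(2L)$. Convexity, \eqref{eq:gradbound} and \eqref{eq:len} give
\[
P_{(t)}\ge P_{(t-1)}-\frac{2\zeta}5\sqrt{LP_{(t-1)}}\ge\frac23P_{(t-1)} .
\]
We have $\Delta^{t-1}=c\zeta\bu+\alpha\gbar^{t-1}$, where $\alpha=c\zeta^2/(2P_{(t-1)})\le1/(32L)$. Substitute this into \eqref{eq:coco} and minimize the right-hand side over $\gbar^{t-1}$. This yields
\begin{align*}
P_{(t-1)}+\delta-P_{(t)}&\ge c\zeta\ip{\bu}{\gbar^t}+\alpha\Big(1-\frac{\alpha L}2\Big)\|\gbar^t\|^2\\
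&\overset{(a)}{\ge}c\zeta\ip{\bu}{\gbar^t}+\frac{c\zeta^2\|\gbar^t\|^2}{4P_{(t)}}\\
&\overset{(b)}{=}cP_{(t)}\,(q_t^2-1),
\end{align*}
where $(a)$ uses $(2-\alpha L)P_{(t)}\ge P_{(t-1)}$, and $(b)$ uses $\bw^t=\bu+\zeta\gbar^t/(2P_{(t)})$.

Let $x=(P_{(t-1)}+\delta)/P_{(t)}$. Bernoulli's inequality now gives $q_t^2\le1+(x-1)/c\le x^{1/c}$. Hence
\[
\lambda_t\le\frac{2(P_{(t-1)}+\delta)}{\zeta^2}=\lambda_{t-1}\Big(1+\frac\delta{P_{(t-1)}}\Big).
\]

The three cases imply $\lambda_T\le11L\exp(\delta\sum_{t<T}1/P_{(t)})\le30L$, which proves \eqref{eq:master}.

\subsection*{Step 4: The rates}

If $P$ is $L$-smooth, \eqref{eq:master} holds with $\delta=0$ and gives \eqref{eq:smooth}. Under quadratic growth, $D_t^2\le2P_{(t)}/\mu\le30(L/\mu)E_t^2$. Then \eqref{eq:Erec} gives $E_t\le(1-\sqrt{\mu/L}/440)E_{t-1}$. Together with $E_{-1}\le\frac87D_0$ and \eqref{eq:master}, this proves \eqref{eq:linear}.

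For (iii), let $R(v)=D_0$ for \eqref{eq:holder} and $R(v)=(v/\mu)^{1/p}$ for \eqref{eq:growth}. In both cases, $R(v)$ is non-decreasing and $R(v)/v$ is non-increasing. Put $v_t=\min_{j\le t}P_{(j)}$. By (i), $D_t\le R(v_t)$.

Fix $T$ and let $A=\sum_{t=0}^TR(v_T)/R(v_t)$. Then
\begin{equation}
\sum_{t=0}^T\frac1{D_t}\ge\frac A{R(v_T)},\qquad
\sum_{t=0}^T\frac{v_T}{P_{(t)}}\le\sum_{t=0}^T\frac{v_T}{v_t}\le A .
\label{eq:A}
\end{equation}
Choose $\delta=v_T/A$ and $L=L_\nu^{2/(1+\nu)}\delta^{-(1-\nu)/(1+\nu)}$. By Young's inequality, $L_\nu z^{1+\nu}/(1+\nu)\le Lz^2/2+\delta$ for all $z\ge0$. Thus \eqref{eq:upper} holds, and \eqref{eq:master} gives $v_T\le10^5LR(v_T)^2/A^2$. Solving for $A$,
\[
A\le10^5\big(L_\nu R(v_T)^{1+\nu}/v_T\big)^k .
\]

Suppose that $v_T\in(v,2v]$. By \eqref{eq:A}, at most $2A$ rounds $t\le T$ have $v_t\in(v,2v]$. Moreover, $R(v_T)\le2R(v)$. Since this holds for every such $T$, the total number of rounds with $v_t\in(v,2v]$ is at most $C(L_\nu R(v)^{1+\nu}/v)^k$. Summing over the levels $v=2^j\epsilon<P(\bth^0)$ proves \eqref{eq:growth}. For $R\equiv D_0$, the sum is geometric with ratio $2^{-k}\le2^{-1/2}$, which proves \eqref{eq:holder}. \hfill$\square$

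\section*{Appendix B\\ Proof of Theorem~\ref{thm:sa}}

Define $q_t$, $\Delta^t$ and $a_t$ as in Appendix A, now with $a_{-1}=0$. Let $\hat P_t=\frac1S\sum_{m\in\mathcal S^t}P_m(\bth^t)$. Each $P_m$ is convex and $1$-smooth, with minimum value zero on $\Theta^*$. The standard inequalities for such functions give $\|\bg_m\|^2\le2P_m\le D^2$ and
\begin{equation}
\ip{\gbar^t}{\bth^*-\bth^t}\ge\hat P_t+\sigma_t^2/2,\qquad\bth^*\in\Theta^* .
\label{eq:saim}
\end{equation}
Also, $\sqrt{2P}$ is $1$-Lipschitz because $\|\nabla P\|^2\le2P$.

\subsection*{Step 1: Bounds for arbitrary participants}

Rounds with $\sigma_t=0$ change nothing. Let $\sigma_t>0$, and suppose that $a_{t-1}\ge0$. By \eqref{eq:saim}, $\ip{\bw^t}{\bth^*-\bth^t}>0$, so $\bw^t\ne\mathbf0$. Since $\zeta_t$ and $\|\gbar^t\|$ are at most $\sigma_t$, we have $\zeta_tq_t\le2\sigma_t$ and $\|\Delta^t\|\le\sigma_t/4$. Expanding $\ip{\zeta_t\bw^t}{\bth^*-\bth^t-\Delta^t}$ and using \eqref{eq:saim} gives
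\begin{equation}
\zeta_tq_ta_t\ge\zeta_ta_{t-1}+\hat P_t .
\label{eq:smargin}
\end{equation}
As $\hat P_t\ge\sigma_t^2/2$, it follows that $a_t\ge\sigma_t/4\ge\zeta_t/4$, which continues the induction.

By \eqref{eq:saim}, we also have $\ip{\gbar^t}{\bth^*-\bth^{t+1}}\ge\hat P_t$. Hence \eqref{eq:fejer} yields
\begin{equation}
\|\bth^{t+1}-\bth^*\|^2\le\|\bth^t-\bth^*\|^2-\tfrac14\big(\zeta_ta_t+\hat P_t\big).
\label{eq:sdist}
\end{equation}
This proves (i). By \eqref{eq:margin}, $D_t>0$ for all $t$.

\subsection*{Step 2: Bounds for representative rounds}

Let $\mathcal E_t$ be the event that $\mathcal S^j$ is representative at $\bth^j$ for all $j\le t$. Put $\bx^t=\bth^t+c\gbar^t$ and $\bar n=\sqrt{2\kappa}$. On $\mathcal E_t$, define
\[
n_t=\frac{a_t}{\zeta_t},\qquad y_t=\frac{8P(\bx^t)}{\zeta_t^2}.
\]
We have $\zeta_t=\sigma_j$ for some $j\le t$. By \eqref{eq:reg} and (i), $\sigma_j\ge D_j/\bar n\ge D_t/\bar n$. Therefore
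\begin{equation}
\zeta_t\ge D_t/\bar n,\qquad\tfrac14\le n_t\le\bar n .
\label{eq:nrange}
\end{equation}

Next, $\sigma_t^2\le4P_{(t)}$ and $\|\bx^t-\bth^t\|\le\sigma_t/8$. The Lipschitz property of $\sqrt{2P}$ gives $\sqrt{2P(\bx^t)}\ge\zeta_t/2$ and $P(\bx^t)\le2P_{(t)}$. Since $\|\bth^{t+1}-\bx^t\|=\zeta_t/8$, it also gives $P_{(t+1)}/P(\bx^t)\in[\frac9{16},\frac{25}{16}]$. In summary,
\begin{equation}
y_t\ge1,\quad\hat P_t\ge\frac{y_t\zeta_t^2}{32},\quad
\frac{y_t}{16}\le\frac{P_{(t+1)}}{\zeta_t^2}\le\frac{y_t}5 .
\label{eq:y}
\end{equation}
Combining \eqref{eq:sdist}, \eqref{eq:nrange} and \eqref{eq:y},
\begin{equation}
D_{t+1}^2\le D_t^2\exp\Big(-\frac{n_t+y_t/32}{4\bar n^2}\Big).
\label{eq:progress}
\end{equation}
The distance thus falls quickly when $n_t$ is large. The next steps account for the rounds in which it is small.

\subsection*{Step 3: The Lyapunov function}

With $1/0=\infty$, set
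\[
n_*=\min\Big\{\bar n,\frac1{32\chi}\Big\},\quad
\ell=\log\frac{\bar n}{n_*},\quad\beta=\frac{n_*^2}{4\bar n^2}.
\]
Let $h(z)=z^\beta$ for $z\ge1$, and $h(z)=1+\beta(z-1)$ for $z\le1$. This function is increasing, concave and differentiable. Since $\beta(\ell+2)=e^{-2\ell}(\ell+2)/4\le\frac12$,
\begin{equation}
h(z)\ge\frac12,\quad\frac{h'(z)}{h(z)}\le\frac{2\beta}{\max\{z,1\}},\qquad z\ge-\ell-1 .
\label{eq:h}
\end{equation}
On $\mathcal E_t$, put $\Lambda_t=\log(n_*/n_t)\ge-\ell$ and
\[
N_t=y_t+\Lambda_t,\qquad V_t=D_t^2\zeta_t^2h(N_t).
\]
Off $\mathcal E_t$, put $V_t=0$.

Condition on rounds $0,\dots,t$, and suppose that $\mathcal E_t$ holds. This fixes $\bth^{t+1}$ and $D_{t+1}$. We drop the index $t$ from $\zeta,\bu,n,y,\Lambda,N$, and write $\gbar=\gbar^{t+1}$. Define
\begin{align*}
X&=\frac{\|\bu+\gbar/\zeta\|^2-1}{2}+\frac{8\big(P(\bx^{t+1})-P(\bx^t)\big)}{\zeta^2},\\
\Gamma&=\frac12\min\Big\{1,\frac y{32n}\Big\}.
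\end{align*}

We first bound the mean of $X$. Let $\mathbf G=\nabla P(\bth^{t+1})$. Sampling without replacement gives $\mathbb E\gbar=-\mathbf G$ and $\mathbb E\|\gbar\|^2\le\|\mathbf G\|^2+2\chi P_{(t+1)}$. By convexity and smoothness,
\begin{align*}
P_{(t+1)}-P(\bx^t)&\le c\zeta\ip{\mathbf G}{\bu},\\
\mathbb EP(\bx^{t+1})-P_{(t+1)}&\le-c\|\mathbf G\|^2+\tfrac{c^2}2\mathbb E\|\gbar\|^2 .
\end{align*}
The terms in $\ip{\mathbf G}{\bu}$ cancel in $\mathbb EX$, and \eqref{eq:y} gives
\begin{equation}
\mathbb EX\le\frac{\frac9{16}\mathbb E\|\gbar\|^2-\|\mathbf G\|^2}{\zeta^2}
\le\frac{9\chi P_{(t+1)}}{8\zeta^2}\le\frac{\chi y}4 .
\label{eq:EX}
\end{equation}

Now suppose that round $t+1$ is representative. Then $\hat P_{t+1}\ge y\zeta^2/32$ by \eqref{eq:y}. Moreover,
\[
\zeta_{t+1}q_{t+1}=\|\zeta_{t+1}\bu+\gbar\|\le\|\zeta\bu+\gbar\| .
\]
Indeed, if $\zeta_{t+1}<\zeta$, then $\zeta_{t+1}=\sigma_{t+1}\ge\|\gbar\|$, and $s\mapsto\|s\bu+\gbar\|$ is non-decreasing for $s\ge\|\gbar\|$. Hence \eqref{eq:smargin} gives
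\[
n_{t+1}\ge\frac{n\,(1+y/(32n))}{\|\bu+\gbar/\zeta\|}.
\]
Take logarithms, and use $\log z\le(z^2-1)/2$ and $\log(1+z)\ge\frac12\min\{1,z\}$ for $z>0$. We obtain
\[
\frac{8P(\bx^{t+1})}{\zeta^2}+\Lambda_{t+1}\le N+X-\Gamma .
\]
The function $z\mapsto h(z+\Lambda_{t+1})$ is concave and non-negative at zero. So $s\mapsto s\,h(8P(\bx^{t+1})/s+\Lambda_{t+1})$ is non-decreasing for $s>0$. Since $\zeta_{t+1}\le\zeta$,
\begin{equation}
V_{t+1}\le D_{t+1}^2\zeta^2\,h(N+X-\Gamma).
\label{eq:Vstep}
\end{equation}

If round $t+1$ is not representative, \eqref{eq:Vstep} still holds. Its left-hand side is then zero. Its right-hand side is positive by \eqref{eq:h}, because $X\ge-\frac12-y$ implies $N+X-\Gamma\ge-\ell-1$.

Bounding $h$ by its tangent at $N$, and using \eqref{eq:progress} and \eqref{eq:EX}, we get $\mathbb EV_{t+1}\le V_te^{-J}$, where
\[
J=\frac{n+y/32}{4\bar n^2}+\frac{h'(N)}{h(N)}\Big(\Gamma-\frac{\chi y}4\Big).
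\]

\subsection*{Step 4: Uniform contraction}

Let $K=n+y/32$.

\emph{Case 1: $K\ge n_*$.} We have
\[
y=N+\log\frac n{n_*}\le\max\{N,1\}\,\frac K{n_*}.
\]
By \eqref{eq:h} and $\chi n_*\le1$,
\[
J\ge\frac K{4\bar n^2}-\frac{\beta\chi K}{2n_*}\ge\frac K{8\bar n^2}\ge\frac{n_*}{8\bar n^2}.
\]

\emph{Case 2: $K<n_*$.} Then $N\ge y\ge1$, so $h'(N)/h(N)=\beta/N$. Both $n$ and $y/32$ are below $n_*$, so $\Gamma\ge y/(64n_*)$. Since $\chi n_*\le\frac1{32}$, this gives $\chi y/4\le\Gamma/2$.

From $y\ge1$ and $n\ge\frac14$, we also have $\Gamma\ge1/(64n)$. Thus $\Lambda\le n_*/n\le64n_*\Gamma$, and $N\le128n_*\Gamma$. Therefore
\[
J\ge\frac{\beta\Gamma}{2N}\ge\frac\beta{256n_*}=\frac{n_*}{1024\bar n^2}.
\]

The two cases give $\mathbb EV_T\le\exp\big(-Tn_*/(1024\bar n^2)\big)\,\mathbb EV_0$.

On $\mathcal E_0$, we have $\zeta_0\le D_0$, $\zeta_0^2y_0\le16P_{(0)}\le8D_0^2$ and $\Lambda_0\le4\bar n$. As $h(z)\le\max\{1,z\}$, it follows that $V_0\le13\bar nD_0^4$. On $\mathcal E_T$, \eqref{eq:nrange} and \eqref{eq:h} give $V_T\ge D_T^4/(2\bar n^2)$. By Markov's inequality,
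\[
\Pr\big(D_T^2>\epsilon D_0^2,\ \mathcal E_T\big)\le\frac{26\bar n^3}{\epsilon^2}\exp\Big(-\frac{Tn_*}{1024\bar n^2}\Big).
\]
Since $\bar n^2/n_*\le\sqrt{2\kappa}+64\chi\kappa$, this is at most $\xi$ under \eqref{eq:sarate}. Finally, all iterates lie in $\mathcal N$ by (i), so $\mathcal E_T$ fails with probability at most $(T+1)\pi$. This proves (ii). \hfill$\square$

\end{document}
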